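\documentclass[aps,prx,reprint,nofootinbib]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}
\newcommand{\dL}{d_{\mathrm L}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Breakdown of the R\'enyi Hierarchy and of the Replica Limit in Stabilizer Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
R\'enyi thresholds of quantum codes are commonly read as upper bounds on the optimal decoding threshold, and are expected to converge to it as the R\'enyi index $\alpha$ tends to one. We show that both expectations can fail for stabilizer codes under independent, identically distributed single-qubit noise.
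First, we prove that a Pauli channel with error probability at most $1/2$ obeys the integer-order hierarchy of R\'enyi coherent information in every stabilizer code if and only if it is generated by independent $X$, $Y$, and $Z$ events. For any other Pauli channel with error probability at most $1/5$, and any finite list of orders $\alpha\geq1$, a toric code on a suitable periodic lattice, in a suitable Pauli basis, has saturated coherent information at an arbitrarily chosen subset of the orders and zero coherent information at the rest. Under the two-Pauli channel, the corresponding thresholds can occur in any order.
Second, under amplitude damping we construct a stabilizer family, with growing distance and unbounded check weight, whose R\'enyi threshold tends to $20\%$ as $\alpha\to1$ from either side, while its decoding threshold is $36\%$. Another family has the same thresholds at every finite order $\alpha\geq1/2$ other than one, and decoding threshold $20\%$. For any finite set of orders above one, there is also a toric code, on a periodic lattice and with periodic stabilizer signs, whose damping threshold is at least $49\%$ and whose thresholds at those orders are at most $29\%$.
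\end{abstract}

\maketitle

\section{Introduction}

The optimal error threshold of a quantum memory is the noise strength at which its von Neumann coherent information ceases to be maximal~\cite{SN,SW}. This quantity is hard to compute, so much of what is known about decohered codes comes from its R\'enyi analogues, which at integer order are free-energy differences of spin models without quenched disorder~\cite{Fan,LJX,LiMong,Lyons}. Such calculations are connected to the decoding problem in two ways. The R\'enyi-2 threshold is taken as an upper estimate of the true one, also for non-Pauli noise~\cite{LeeMoon}, or the replica number is continued to one~\cite{Fan,Lyons,WG}.

Vijay, Colmenarez, and Lee recently justified the first practice for a large class of noise~\cite{VCL}. They proved that the R\'enyi coherent information of any qubit stabilizer code is nondecreasing over the positive integers if the Pauli error is a product of independent Bernoulli events. Yang, Lensky, and Jian obtained a related ordering of replica correlations at orders two and above, and left open what happens when the couplings are not ferromagnetic~\cite{YLJ}. Reference~\cite{VCL} also exhibits small violations in codes of two and four qubits, using different channels on different qubits. It asks whether homogeneous noise can violate the hierarchy, which noise class is the largest that supports it, and whether the von Neumann threshold of a general channel can be reconstructed by analytic continuation. Behind these questions lies a more basic one: must a R\'enyi threshold bound the decoding threshold, or at least approach it?

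We show that it need do neither. First, we determine the largest admissible class among homogeneous single-qubit Pauli channels with error probability at most $1/2$: it is exactly the independent-event class (Theorem~\ref{thm:class}). Outside this class the violations are as large as a full bit. For error probability at most $1/5$ they survive in two-dimensional topological codes, where any finite pattern of saturation across the orders can be realized (Theorem~\ref{thm:toric}). For example, under the two-Pauli channel there is a toric code on a periodic lattice with decoding threshold at least $19.9\%$ and R\'enyi-2 threshold at most $18.2\%$.

Second, we show that the replica limit can exist and give the wrong answer. For an explicit stabilizer family under amplitude damping, we compute the threshold at every real order $\alpha\geq1/2$. It has a two-sided limit at $\alpha=1$ that differs from its value there (Theorem~\ref{thm:replica}). This family has checks of growing weight. In toric codes with a finite unit cell, nearly the same drop can be produced between order one and any prescribed order above one, however close (Theorem~\ref{thm:local}).

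Our building blocks are generalized Shor codes~\cite{Shor}. The syndrome statistics of concatenated repetition codes were worked out in the study of quantum capacities~\cite{DSS,SS}, and we determine how their transitions move with the R\'enyi index. That likely syndromes can be the less informative ones was identified in Ref.~\cite{VCL} as the cause of its two-qubit counterexample. Series--parallel amplification goes back to Moore and Shannon~\cite{MS}, and Pei recently used lattices decorated with series--parallel graphs to prove reentrance in a spin glass~\cite{Pei}. It is also known that R\'enyi entropies can be dominated by rare components of a state~\cite{HW,RPK}. Here we use this effect to move an error threshold.

\section{R\'enyi hierarchy under homogeneous noise}
\label{sec:class}

Encode half of a maximally entangled state of dimension $\dL$, apply the noise, and call the reference $R$ and the output $Q$. With $H_\alpha(\rho):=(1-\alpha)^{-1}\log\Tr\rho^\alpha$, set
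\begin{align}
I_c^{(\alpha)}:=H_\alpha(Q)-H_\alpha(RQ),\quad
\Delta_\alpha:=\log\dL-I_c^{(\alpha)}.
\end{align}
Order one is the von Neumann case. For a code family and a noise parameter $p$, the threshold $p_c^{(\alpha)}$ is the supremum of those $p$ for which $\Delta_\alpha\to0$ at every noise strength in $(0,p)$. All our families have fixed $\dL$, so $p_c^{(1)}$ is the optimal decoding threshold~\cite{SN,SW}.

Under Pauli noise, let $P(s)$ be the syndrome distribution, $q_s$ the posterior on logical Pauli classes, and $Q_\alpha(s)\propto P(s)^\alpha$. Then~\cite{VCL,CMM}
\begin{align}
e^{-(\alpha-1)\Delta_\alpha}=\E_{s\sim Q_\alpha}\sum_\ell q_s(\ell)^\alpha
\label{eq:deficit}
\end{align}
for $\alpha>1$, and $\Delta_1=\E_{s\sim P}H(q_s)$. In this section and the next, every qubit undergoes the same Pauli channel $\nu=(\nu_I,\nu_X,\nu_Y,\nu_Z)$ independently.

\begin{theorem}[Exact range of the hierarchy]
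\label{thm:class}
Let $\nu_I\geq1/2$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every finite stabilizer code obeys $I_c^{(1)}\leq I_c^{(2)}\leq I_c^{(3)}\leq\cdots$ under $\nu$.
\item[(b)] $\nu_I\nu_X\geq\nu_Y\nu_Z$, $\nu_I\nu_Y\geq\nu_X\nu_Z$, and $\nu_I\nu_Z\geq\nu_X\nu_Y$.
\item[(c)] $\nu$ is generated by independent $X$, $Y$, and $Z$ events.
\end{enumerate}
If these conditions fail, then for every integer $n\geq2$, with at most two exceptions, there is a sequence of stabilizer codes encoding one qubit with
\begin{align}
I_c^{(n)}-I_c^{(n+1)}\longrightarrow\log2.
\label{eq:fullbit}
\end{align}
\end{theorem}

Multiplying the error by a fixed Pauli changes no entropy. The theorem therefore covers every Pauli channel whose largest probability is at least $1/2$, and the remaining ones are entanglement breaking. The implication (c)$\Rightarrow$(a) is the hierarchy theorem of Ref.~\cite{VCL}. We prove (b)$\Rightarrow$(c) in Step~I, and derive Eq.~\eqref{eq:fullbit} from the failure of (b) in Step~II.

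\begin{proof}[Step I: independent events]
The Pauli eigenvalues, $\lambda_X:=\nu_I+\nu_X-\nu_Y-\nu_Z$ and its permutations, are nonnegative and satisfy
\begin{align}
\lambda_X-\lambda_Y\lambda_Z=4(\nu_I\nu_X-\nu_Y\nu_Z).
\end{align}
Independent events of probabilities $(1-a_X)/2$, $(1-a_Y)/2$, $(1-a_Z)/2$ give $\lambda_X=a_Ya_Z$ and its permutations~\cite{VCL}. If all eigenvalues are positive, take $a_X=(\lambda_Y\lambda_Z/\lambda_X)^{1/2}$ and so on; these are at most one by (b). If one eigenvalue vanishes, (b) forces a second to vanish, say $\lambda_X=\lambda_Y=0$. Then take $(a_X,a_Y,a_Z)=(\lambda_Z,1,0)$.
\end{proof}

\textit{Generalized Shor codes.--}
Single-qubit Clifford gates permute $X$, $Y$, and $Z$, so when (b) fails we may assume
\begin{align}
\nu_I\geq1/2,\qquad \nu_I\nu_Y<\nu_X\nu_Z.
\label{eq:anti}
\end{align}
The bit and phase components of the error are then negatively correlated. Define
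\begin{align}
P_0&:=\nu_I+\nu_X,& D_0&:=\nu_I-\nu_X,\nonumber\\
P_1&:=\nu_Z+\nu_Y,& D_1&:=\nu_Z-\nu_Y,
\end{align}
together with $w:=P_1/P_0$ and $t_i:=D_i/P_i$. Thus $t_i$ is the bias of the bit component when the phase component equals $i$. Equation~\eqref{eq:anti} implies
\begin{align}
0<w<1,\quad 0<D_1\leq D_0,\quad 0<t_0<t_1\leq1.
\label{eq:order}
\end{align}
Two exponents will control the construction:
\begin{align}
\chi_\alpha&:=\frac{t_0^2+w^\alpha t_1^2}{1+w^\alpha},\nonumber\\
\zeta_\alpha&:=\frac{1}{1+w^\alpha}
\begin{cases}2w^{\alpha/2},&1\leq\alpha\leq2,\\ w+w^{\alpha-1},&\alpha\geq2.\end{cases}
\label{eq:exponents}
\end{align}
Both lie in $(0,1)$, are continuous, and decrease strictly with $\alpha$.

A series--parallel graph with two terminals defines a code for one qubit. Its edges are the qubits, each nonterminal vertex carries an $X$ check, and each cycle carries a $Z$ check. The logical $\bar Z$ is a path joining the terminals, and $\bar X$ is a cut separating them. We label a logical class by $(x,z)\in\mathbb F_2^2$, where $x$ records anticommutation with $\bar Z$ and $z$ with $\bar X$. Substituting such a graph for an edge is code concatenation.

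For $0<\kappa<1$ and odd $m$, put $M:=\lceil\kappa^{-m}\rceil$. Let $\sS_m(\kappa)$ consist of $M$ paths of length $m$ in parallel. Let $\sS_m^*(\kappa)$ consist of $M$ bundles in series, each made of $m$ parallel edges. These two Shor codes are exchanged by a Hadamard gate on every qubit.

\begin{proposition}[Transitions of the Shor code]
\label{prop:shor}
Assume Eq.~\eqref{eq:anti}. Let $\alpha\geq2$, or let $\alpha\geq1$ and $t_0^2\geq w$. As $m\to\infty$, the posterior of $\sS_m(\kappa)$ has the following properties.
\begin{enumerate}
\item[(i)] If $\chi_\alpha>\kappa$, then $x$ is determined. If $\chi_\alpha<\kappa$, then $x$ is uniform.
\item[(ii)] If $\zeta_\alpha<\kappa$, then $z$ is determined. If $\zeta_\alpha>\kappa$, then $z$ is uniform and independent of $x$.
\end{enumerate}
Each statement means that the total variation distance from $q_s$ to the distributions with the stated property tends to zero in $Q_\alpha$-mean. Each holds uniformly over channels that satisfy its inequality with a fixed margin.
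\end{proposition}

The proof is in Appendix~\ref{app:shor}. The $X$ checks along a path locate its phase errors, and by Eq.~\eqref{eq:anti} a located phase error makes a bit error on that qubit less likely. Increasing $\alpha$ favors syndromes with few phase errors. It thereby removes the qubits whose bit values were most reliable, and this is why $\chi_\alpha$ decreases.

\begin{proof}[Step II: violations]
For $\kappa\notin\{\chi_n,\zeta_n\}$, Proposition~\ref{prop:shor} and Eq.~\eqref{eq:deficit} give
\begin{align}
\Delta_n\longrightarrow\bigl(\mathbf 1[\chi_n<\kappa]+\mathbf 1[\zeta_n>\kappa]\bigr)\log2.
\end{align}
Hence Eq.~\eqref{eq:fullbit} holds for $\sS_m(\kappa)$ whenever $\kappa$ lies in $(\chi_{n+1},\chi_n)$ but outside $[\zeta_{n+1},\zeta_n]$. Such a $\kappa$ exists unless $\chi_n\leq\zeta_n$ and $\chi_{n+1}\geq\zeta_{n+1}$. However,
\begin{align}
(1+w^n)(\chi_n-\zeta_n)=t_0^2-w-w^n(w^{-1}-t_1^2)
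\end{align}
is strictly increasing for $n\geq2$. It can be nonpositive at $n$ and nonnegative at $n+1$ for at most two values of $n$. This proves Theorem~\ref{thm:class}.
\end{proof}

\section{Threshold ordering in toric codes}
\label{sec:toric}

Fix a finite series--parallel graph and substitute it for every edge of the $L\times L$ square lattice on a torus. We call Kitaev's code~\cite{Kitaev} on the resulting lattice a \emph{decorated toric code}. It is translation invariant, its checks are local and of bounded weight, and $\dL=4$. Limits are taken as $L\to\infty$ with the unit cell fixed.

\begin{theorem}[Arbitrary patterns and orderings]
\label{thm:toric}
Let $1\leq\alpha_1<\cdots<\alpha_k$ be real numbers.
\begin{enumerate}
\item[(a)] Let $\nu_I\geq4/5$ and $\nu_I\nu_Y<\nu_X\nu_Z$. For every $\mathcal I\subseteq\{1,\ldots,k\}$, some decorated toric code has
\begin{align}
\lim_{L\to\infty}I_c^{(\alpha_i)}=
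\begin{cases}2\log2,&i\in\mathcal I,\\0,&i\notin\mathcal I.\end{cases}
\end{align}
\item[(b)] Let $\nu=(1-p,p/2,0,p/2)$ be the two-Pauli channel. For every permutation $\sigma$ of $\{1,\ldots,k\}$, some decorated toric code has
\begin{align}
0<p_c^{(\alpha_{\sigma(1)})}<\cdots<p_c^{(\alpha_{\sigma(k)})}<1/5.
\end{align}
\end{enumerate}
\end{theorem}

After a Clifford change of basis on each qubit, part (a) applies to every channel with $\nu_I\geq4/5$ outside the independent-event class.

The difficulty is that $Q_\alpha$ does not factor over the blocks of a concatenated code, because the outer syndrome is reweighted too. The next lemma controls this dependence without a correlation inequality. Encode each qubit of an outer stabilizer code in an inner code, which may vary from block to block. For each inner syndrome $f$, suppose the inner posterior is written as a mixture
\begin{align}
q_f=(1-d_f)u_f+d_fq_f'.
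\label{eq:mixture}
\end{align}
We call $(\E_{f\sim Q_\alpha}d_f^\alpha)^{1/\alpha}$ the \emph{defect}, where $Q_\alpha$ refers to the inner code alone. Sample the logical error of each block from this mixture, and let $\Gamma$ be the set of blocks that use the second component.

\begin{lemma}[Stability under reweighting]
\label{lem:stable}
Let $\alpha\geq1$, and let every block have defect at most $\epsilon$. If $s$ is the full syndrome of the concatenated code, then every set $A$ of blocks satisfies
\begin{align}
\E_{s\sim Q_\alpha}\Pr(\Gamma\supseteq A\mid s)\leq(4\epsilon)^{|A|}.
\end{align}
\end{lemma}

\begin{proof}
The syndrome consists of the inner syndromes $f_a$, with laws $P_a$, and the outer syndrome, which is a sum of contributions from the blocks. Let $P'$ be the joint law of the inner syndromes outside $A$ and the total contribution of those blocks. Put $P_A(s):=\Pr(s,\Gamma\supseteq A)$.

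At fixed $(f_a)_{a\in A}$, the function $P_A$ equals $\prod_{a\in A}P_a(f_a)d_{f_a}$ times an average of translates of $P'$. The triangle inequality in $\ell^\alpha$ gives
\begin{align}
\|P_A\|_\alpha\leq\|P'\|_\alpha\prod_{a\in A}\epsilon\|P_a\|_\alpha.
\end{align}
For a lower bound on $P$, keep only a most likely logical class in each block of $A$. Its conditional probability is at least $1/4$, so $P$ dominates $\prod_{a\in A}[P_a(f_a)/4]$ times a translate of $P'$. Therefore $\|P_A\|_\alpha\leq(4\epsilon)^{|A|}\|P\|_\alpha$. Finally, Jensen's inequality gives $\E_{Q_\alpha}[P_A/P]\leq\|P_A\|_\alpha/\|P\|_\alpha$.
\end{proof}

We use three kinds of distribution $u_f$ in Eq.~\eqref{eq:mixture}. Call it \emph{sharp} if $z$ is determined, \emph{quantum} if both $x$ and $z$ are determined, and \emph{classical} if $z$ is determined and $x$ is uniform. A sequence of codes has one of these types at order $\alpha$ if its defect can be made to vanish with $u_f$ of that type. The smallest possible $d_f$ is comparable to the total variation distance from the type, so this is the convergence used in Proposition~\ref{prop:shor}.

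\begin{proof}[Step I: series and parallel composition]
Combine a fixed number of sharp code sequences, all in series or all in parallel. By Lemma~\ref{lem:stable}, $\Pr(\Gamma\neq\emptyset\mid s)$ vanishes in $Q_\alpha$-mean, so it suffices to examine the posterior given $\Gamma=\emptyset$. All phase labels are then known, and the composite is sharp. In series, the bit labels add, and the new checks do not depend on them. In parallel, the new checks reveal their differences. Thus a series composite is quantum if all components are quantum, and classical if at least one is classical. A parallel composite is quantum if at least one component is quantum, and classical if all are classical. These rules preserve uniformity in the channel.
\end{proof}

\begin{proof}[Step II: the unit cell]
For $\nu_I\geq4/5$ we first check that
\begin{align}
\chi_\alpha>t_0^2>\zeta_1\geq\max\{\zeta_\alpha,w\}
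\quad\text{for all }\alpha\geq1.
\label{eq:weak}
\end{align}
Only the middle inequality needs an argument. With $u=P_1\leq1/5$, we have $t_0=2\nu_I/P_0-1$, and so $t_0^2-\zeta_1$ is at least
\begin{align}
\phi(u):=\Bigl(\frac{3/5+u}{1-u}\Bigr)^2-2\sqrt{u(1-u)}.
\end{align}
This function is convex. It satisfies $\phi(0.08)>0$, $\phi'(0.08)<0$, $\phi(0.09)>0.002$, and $0<\phi'(0.09)<0.1$. The tangents at these two points show that $\phi>0$ for $u\leq0.08$ and for $u\geq0.08$, respectively.

Let primes denote the quantities for the channel with $\nu_X$ and $\nu_Z$ exchanged, which also satisfy Eq.~\eqref{eq:weak}. Proposition~\ref{prop:shor} gives two kinds of component. For $\kappa>\zeta_1$, the sequence $\sS_m(\kappa)$ is sharp; it is quantum if $\chi_\alpha>\kappa$ and classical if $\chi_\alpha<\kappa$. For $\kappa'<(t_0')^2$, the sequence $\sS_m^*(\kappa')$ is sharp; it is quantum if $\zeta_\alpha'<\kappa'$ and classical if $\zeta_\alpha'>\kappa'$. The first is quantum at low orders and the second at high orders. Let $\mathsf B_i$ be $\sS_m(\kappa_i)$ in series with $\sS_m^*(\kappa_i')$.

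For part (a), take $\kappa_i$ slightly below $\chi_{\alpha_i}$ and $\kappa_i'$ slightly above $\zeta'_{\alpha_i}$. Then $\mathsf B_i$ is quantum at $\alpha_i$ and classical at the other listed orders. The parallel composite of the $\mathsf B_i$ with $i\in\mathcal I$ is quantum at the orders indexed by $\mathcal I$ and classical at the rest. If $\mathcal I$ is empty, use $\sS_m(\kappa)$ with $\chi_1<\kappa<1$.

For part (b), primed and unprimed quantities agree, and
\begin{align}
w=\frac{p}{2-p},\qquad
\chi_\alpha(p)=1-\frac{4w(1-w)}{1+w^\alpha}.
\label{eq:twopauli}
\end{align}
For $0<p\leq1/5$ we have $w\leq1/9$, $t_0^2\geq49/81$, and $\zeta_1\leq3/5<49/81$. Since $\alpha w^\alpha\leq1/9$, the derivatives of $\log(1-\chi_\alpha)$ and $\log\zeta_\alpha$ with respect to $\log w$ are at least $1-\frac18-\frac19$ and $\frac12-\frac19$. Thus $\chi_\alpha$ decreases strictly with $p$, and $\zeta_\alpha$ increases strictly.

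Choose distinct $p_1,\ldots,p_k\in(0,1/5)$ in the required order. Take them so close to a common value that
\begin{align}
\kappa_i:=\chi_{\alpha_i}(p_i),\qquad \kappa_i':=\zeta_{\alpha_i}(p_i)
\end{align}
are both decreasing in $i$. Put all the $\mathsf B_i$ in parallel. Every component is sharp, uniformly in $p\leq1/5$. Fix a small $\eta>0$ and consider order $\alpha_j$. For $p\leq p_j-\eta$, the branch $\mathsf B_j$ is quantum. For $p_j+\eta\leq p\leq1/5$, we have $\chi_{\alpha_j}(p)<\kappa_j\leq\kappa_i$ when $i\leq j$, and $\zeta_{\alpha_j}(p)>\kappa_j'\geq\kappa_i'$ when $i>j$. Every branch is then classical. The composite is therefore uniformly quantum on the first interval and uniformly classical on the second.

In either part, now fix $m$ so large that all the relevant defects are at most some $\epsilon<1/256$.
\end{proof}

\begin{proof}[Step III: the thermodynamic limit]
We adapt the path counting of Ref.~\cite{DKLP}. Call $\Gamma$ harmful if it contains at least half the edges of a simple, homologically nontrivial cycle of the square lattice or its dual. There are at most $2L^24^l$ such cycles of length $l$, and none with $l<L$. Lemma~\ref{lem:stable} gives
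\begin{align}
\E_{Q_\alpha}\Pr(\Gamma\text{ harmful}\mid s)
\leq2L^2\sum_{l\geq L}8^l(4\epsilon)^{l/2}\longrightarrow0.
\end{align}

Suppose that $\Gamma$ is not harmful. After subtracting the phase label predicted by each $u_f$, the phase error of the outer code is supported in $\Gamma$. Minimum-weight decoding corrects it. Otherwise, error and correction together would contain a simple nontrivial cycle, and minimality would place at least half of that cycle in $\Gamma$. The logical phase class is thus a function of $s$.

If the cell is quantum, the same argument determines the logical bit class, and Eq.~\eqref{eq:deficit} gives $\Delta_\alpha\to0$. If the cell is classical, the bit labels outside $\Gamma$ are uniform and independent of everything else. Since $\Gamma$ contains no nontrivial cycle, every logical $X$ operator has an $X$-type representative outside $\Gamma$, by the cleaning lemma~\cite{BT}. Multiplication by it preserves both the syndrome and the probability of an error. The posterior given $s$ and $\Gamma$ is therefore uniform on the four classes with the known phase label, and $\Delta_\alpha\to\log4$.

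This proves part (a). In part (b) it gives $|p_c^{(\alpha_j)}-p_j|\leq\eta$, which proves Theorem~\ref{thm:toric} for small $\eta$.
\end{proof}

For a concrete inversion under the two-Pauli channel, decorate with $\sS_m(29/45)$ alone. Equation~\eqref{eq:twopauli} gives $\chi_1(0.2)=29/45>\chi_2(0.182)$. For a sufficiently large fixed $m$, therefore, $p_c^{(1)}\geq0.199$ and $p_c^{(2)}\leq0.182$. Saturation at order two is equivalent to successful recovery after postselection on equal syndromes in two copies~\cite{VCL}. Between these two noise strengths, that postselection destroys a quantum memory which works without it.

\section{Replica limit under amplitude damping}
\label{sec:replica}

Let $\cA$ be the amplitude-damping channel, with Kraus operators $\kb00+\sqrt{1-\gamma}\kb11$ and $\sqrt\gamma\kb01$. It acts independently on every qubit, and $I_c^{(\alpha)}$ is evaluated on the output without a syndrome measurement.

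The code $\sS_m^*(\kappa)$ has $N=mM$ qubits and codewords
\begin{align}
\ket{x_{\mathrm L}}\propto\sum_{y_1+\cdots+y_M=x}
\ket{y_1}^{\otimes m}\cdots\ket{y_M}^{\otimes m},
\end{align}
where bits are added modulo two. Define the \emph{padded} code $\sT_m(\kappa)$ by encoding each of these qubits again as
\begin{align}
\ket b\mapsto\frac1{\sqrt2}\sum_{r=0,1}\ket{b+r}\ket r^{\otimes K},
\qquad K:=N^2.
\label{eq:pad}
\end{align}
This places a bundle of $K$ edges in series with every edge. Both families are CSS codes for one qubit, with distance at least $\min\{m,M\}\to\infty$.

\begin{theorem}[Failure of the replica limit]
\label{thm:replica}
Let $2^{-1/2}<\kappa<1$ and $1/2\leq\alpha<\infty$. For both families, $I_c^{(\alpha)}\to\log2$ if $0<\gamma<\gamma_c^{(\alpha)}$, and $I_c^{(\alpha)}\to0$ if $\gamma_c^{(\alpha)}<\gamma\leq1/2$. For $\alpha\neq1$ they have the same threshold, namely the unique solution in $(0,1/2)$ of
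\begin{align}
\frac{1-\gamma}{\max\{1,\gamma^\alpha+(1-\gamma)^\alpha\}}=\kappa.
\label{eq:adthreshold}
\end{align}
At order one, the threshold is $1-\kappa$ for $\sS_m^*(\kappa)$ and $1-\kappa^2$ for $\sT_m(\kappa)$. In particular, the padded family satisfies
\begin{align}
\lim_{\alpha\to1}\gamma_c^{(\alpha)}=1-\kappa<1-\kappa^2=\gamma_c^{(1)}.
\end{align}
\end{theorem}

For $\kappa=4/5$, both families have threshold $20\%$ at every finite order above one, but their decoding thresholds are $20\%$ and $36\%$. No rule applied to the R\'enyi thresholds can return the decoding threshold of both. Each finite code has coherent information analytic in $\alpha$, so what fails is the exchange of the replica and thermodynamic limits.

The bits $r$ in Eq.~\eqref{eq:pad} apply a random pattern of flips to the data, which the padding reveals to the decoder. A typical pattern gives the two words of each repetition block similar excitation numbers. Balancing of this kind is a known aid against damping~\cite{DGJZ}. At any order other than one, however, the padding suppresses all patterns except a constant one.

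Below, $\|T\|_\alpha:=(\Tr|T|^\alpha)^{1/\alpha}$ and $g:=\gamma^\alpha+(1-\gamma)^\alpha$. The function $\|\cdot\|_\alpha^{\min\{\alpha,1\}}$ is subadditive for all $\alpha>0$~\cite{McCarthy}. The notation $\asymp$ means equality up to positive factors independent of $m$.

\begin{proof}[Step I: removing the padding for $\alpha\neq1$]
Let $\rho$ be the noiseless encoded state of $\sS_m^*$, on either $Q$ or $RQ$. The corresponding noisy state of $\sT_m$ is
\begin{align}
2^{-N}\sum_{r,r'\in\mathbb F_2^N}\cA^{\otimes N}(X^r\rho X^{r'})
\otimes\bigotimes_{i=1}^N\cA(\kb{r_i}{r_i'})^{\otimes K}.
\label{eq:expansion}
\end{align}
The operators $\cA(\kb00)$, $\cA(\kb11)$, and $\cA(\kb01)$ have $\alpha$-norms $1$, $g^{1/\alpha}$, and $\sqrt{1-\gamma}$. For $\alpha>1$ the first is strictly largest, and for $\alpha<1$ the second is. Let $\theta<1$ be the ratio of the second largest to the largest.

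The first tensor factor in Eq.~\eqref{eq:expansion} has trace norm at most one and acts on dimension at most $2^{N+1}$. Its $\alpha$-norm is therefore at most $2^{N+1}$, and is at least $2^{-N-1}$ when $r=r'$. Call the term $r=r'=(0,\ldots,0)$ dominant for $\alpha>1$, and the term $r=r'=(1,\ldots,1)$ dominant for $\alpha<1$. There are fewer than $4^N$ other terms, each of relative norm at most $4^{N+1}\theta^{N^2}$. By subadditivity, the norm of the sum is $1+o(1)$ times that of the dominant term.

The operator $X^{\otimes N}$ preserves the code space of $\sS_m^*$, so its action on $\rho$ is equivalent to a unitary on $R$. The padding factor is the same for $Q$ and $RQ$ and cancels. Hence
\begin{align}
I_c^{(\alpha)}(\sT_m)-I_c^{(\alpha)}(\sS_m^*)\longrightarrow0
\qquad(\alpha\neq1).
\end{align}
\end{proof}

\begin{proof}[Step II: the unpadded code for $\alpha\neq1$]
We have $H_\alpha(RQ)=H_\alpha(E)$, where the environment $E$ receives amplitude damping of strength $1-\gamma$. The code space is spanned by the $M$-fold tensor powers of $(\ket0^{\otimes m}\pm\ket1^{\otimes m})/\sqrt2$. With $u:=(1-\gamma)^m$ and $v:=\gamma^m$, it follows that
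\begin{align}
\rho_Q&=\tfrac12\bigl(\beta_+^{\otimes M}+\beta_-^{\otimes M}\bigr),\nonumber\\
\beta_\pm&=\frac12\begin{pmatrix}1+v&\pm\sqrt u\\ \pm\sqrt u&u\end{pmatrix}\oplus\beta_0.
\label{eq:beta}
\end{align}
The matrix acts on the span of $\ket0^{\otimes m}$ and $\ket1^{\otimes m}$. The operator $\beta_0$ is diagonal, with entry $\gamma^l(1-\gamma)^{m-l}/2$ on each string with $0<l<m$ zeros. The state $\rho_E$ has the same form with $\gamma$ and $1-\gamma$ exchanged, which leaves the spectrum of $\beta_\pm$ unchanged.

The matrix in Eq.~\eqref{eq:beta} has eigenvalues $\lambda\geq1/2$ and $\lambda'=uv/(4\lambda)$. Let $\tilde\beta_\pm$ be obtained by deleting $\lambda'$. Then
\begin{align}
\frac{\|\beta_\pm^{\otimes M}-\tilde\beta_\pm^{\otimes M}\|_\alpha^\alpha}
{\|\beta_\pm^{\otimes M}\|_\alpha^\alpha}
\leq M(uv)^\alpha\leq M2^{-m}\to0.
\label{eq:truncate}
\end{align}
Since $\|\rho_Q\|_\alpha\geq\frac12\|\beta_\pm^{\otimes M}\|_\alpha$, this deletion changes $H_\alpha(Q)$ by $o(1)$.

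The eigenvectors of $\beta_+$ and $\beta_-$ belonging to $\lambda$ have overlap
\begin{align}
c=\frac{1+v-u}{\sqrt{(1+v-u)^2+4u}},\qquad 1-c\asymp u.
\end{align}
Decompose the truncated state by choosing, in each block, either the two-dimensional subspace or a basis vector of $\beta_0$. If $j$ blocks make the first choice, the state is proportional to an equal mixture of two pure states with overlap $c^j$. Summing over the choices gives
\begin{align}
\frac{\Tr\rho_Q^\alpha}{(\Tr\beta_+^\alpha)^M}
=\E\Bigl[\Bigl(\frac{1+c^j}2\Bigr)^\alpha+\Bigl(\frac{1-c^j}2\Bigr)^\alpha\Bigr]+o(1).
\label{eq:binomial}
\end{align}
Here $j$ is binomial with $M$ trials and success probability $\pi:=\lambda^\alpha/\Tr\tilde\beta_+^\alpha$. Because $\Tr\beta_0^\alpha=2^{-\alpha}(g^m-u^\alpha-v^\alpha)$, we have $\pi\asymp\max\{1,g\}^{-m}$.

Now $\E c^j=[1-\pi(1-c)]^M$. Thus $H_\alpha(Q)-MH_\alpha(\beta_+)$ tends to $\log2$ if $M\pi u\to\infty$, and to zero if $M\pi u\to0$. For the environment the criterion involves $M\pi v\leq M2^{-m}\to0$, so $H_\alpha(E)-MH_\alpha(\beta_+)\to0$. Subtraction gives Eq.~\eqref{eq:adthreshold}. Its left side decreases strictly from one to at most $1/2$ on $(0,1/2]$, and converges uniformly to $1-\gamma$ as $\alpha\to1$.
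\end{proof}

\begin{proof}[Step III: order one]
For either code, let $b$ be a uniformly random computational word of the code, and let $x(b)$ be its logical bit. It is specified by independent uniform bits $y_j$ and $r_i$, except that $r=0$ for the unpadded code. Let $J\subseteq b$ be the set of excitations that decay. The purified output is
\begin{align}
\sum_{b,J}\sqrt{\Pr(b,J)}\,\ket{x(b)}_R\ket{b\setminus J}_Q\ket J_E.
\end{align}

The receiver can estimate $b$ from $b\setminus J$. It sets $r_i=1$ if any excitation survives in the corresponding padding. Given $r$, the two possible words of a data block are complementary. Any surviving excitation identifies the word, and if none survives the receiver chooses the lighter one. The total error probability is at most $N\gamma^K+M\gamma^{m/2}$, which vanishes because $\sqrt\gamma\leq2^{-1/2}<\kappa$.

Writing this estimate into a new register is an isometry on $Q$. The resulting vector has overlap $1-o(1)$ with the vector in which that register holds the true word $b$. In the latter, the $RE$ marginal is the classical distribution of $(x,J)$. Conditional entropy is continuous in trace distance, uniformly in the conditioning system~\cite{AF}, so
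\begin{align}
I_c^{(1)}=H(R|E)=H(x|J,r)+o(1).
\end{align}
We have also used that $J$ determines $r$ except with probability at most $N(1-\gamma)^K$.

Given $J$ and $r$, the bits $y_j$ are independent. Suppose $r$ has weight $l$ on block $j$. Any decay in that block reveals $y_j$, while the two words suffer no decay with probabilities $(1-\gamma)^l$ and $(1-\gamma)^{m-l}$. The mean absolute posterior bias of $x=\sum_jy_j$ is therefore $(1-\xi)^M$, where
\begin{align}
\xi:=\E(1-\gamma)^{\max\{l,m-l\}}.
\end{align}
Hence $I_c^{(1)}\to\log2$ if $M\xi\to\infty$, and $I_c^{(1)}\to0$ if $M\xi\to0$. Without padding, $\xi=(1-\gamma)^m$. With padding, $l$ is binomial, and
\begin{align}
\frac{(1-\gamma)^{(m+1)/2}}{m+1}\leq\xi\leq(1-\gamma)^{m/2}.
\end{align}
The thresholds are $1-\kappa$ and $1-\kappa^2$, which proves Theorem~\ref{thm:replica}.
\end{proof}

\textit{Local codes.--}
The discontinuity uses checks of unbounded weight. With a finite unit cell, the drop can still be made arbitrarily steep.

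\begin{theorem}[Toric codes under damping]
\label{thm:local}
Let $0<\gamma_1<1/2$ and $1-\sqrt{1-\gamma_1}<\gamma_2\leq1/2$. For every finite set of real orders $\alpha>1$, there is a decorated toric code, with $X$ applied to a periodic set of its qubits, such that
\begin{align}
\gamma_c^{(1)}\geq\gamma_1,\qquad \gamma_c^{(\alpha)}\leq\gamma_2
\end{align}
for every $\alpha$ in the set.
\end{theorem}

The $X$ gates only change signs of stabilizers. One may take $\gamma_1=0.49$ and $\gamma_2=0.29$. The quantum capacity vanishes at $\gamma=1/2$~\cite{GF}, so this code has a nearly optimal decoding threshold. Appendix~\ref{app:local} gives the proof.

\section{Conclusion and Outlook}

For homogeneous single-qubit Pauli noise with error probability at most $1/2$, independent events are necessary as well as sufficient for a R\'enyi hierarchy valid in all stabilizer codes. Once they are absent, and the error probability is at most $1/5$, saturation at finitely many orders places no constraint on saturation at another order, even among two-dimensional toric codes. Under amplitude damping, the thresholds at all finite orders $\alpha\geq1/2$ other than one do not determine the decoding threshold of a general stabilizer family. In these settings, an inference from R\'enyi thresholds to recoverability needs an argument specific to the code.

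Our lattices are designed for the purpose and have large unit cells. We make no claim of an inversion on the undecorated square lattice. Two questions about the replica limit also remain open. One is whether the threshold is always continuous at $\alpha=1$ under homogeneous Pauli noise, for which all flip patterns give the same entropies and the padding mechanism is unavailable. The other is whether it is continuous for each fixed family with bounded-weight checks. Theorem~\ref{thm:local} shows that under amplitude damping any such continuity bound would have to depend on the code.

\onecolumngrid
\appendix
\bigskip
\begin{center}
{\large\bfseries Supplemental Material}
\end{center}

Appendix~\ref{app:shor} proves Proposition~\ref{prop:shor}, and Appendix~\ref{app:local} proves Theorem~\ref{thm:local}.

\section{Transitions of the generalized Shor code}
\label{app:shor}

In this appendix the constants implicit in $\asymp$ depend only on $\alpha$.

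\subsection{A single path}

Let $e\in\mathbb F_2^m$ be the pattern of phase errors on one path, and let $a\in\mathbb F_2$ be the parity of its bit errors. As in Ref.~\cite{SS},
\begin{align}
\Pr(e,a)=\tfrac12\bigl[P(e)+(-1)^aD(e)\bigr],\qquad
P(e):=\prod_iP_{e_i},\quad D(e):=\prod_iD_{e_i}.
\end{align}
The $X$ checks determine $e$ up to complementation. Let $f$ be the member of the complementary pair with weight below $m/2$, and let $\bar f$ be the other. Put $y=0$ if $e=f$ and $y=1$ if $e=\bar f$. Equation~\eqref{eq:order} gives
\begin{align}
0<P(\bar f)\leq P(f),\qquad 0<D(\bar f)\leq D(f).
\label{eq:lighter}
\end{align}
Define a probability distribution by $W(f,a)\propto\Pr(f,a)^\alpha$. Its normalizing sum is $\asymp(P_0^\alpha+P_1^\alpha)^m$. We will use that, for $A\geq B\geq0$ and odd $m$,
\begin{align}
\tfrac12(A+B)^m\leq\sum_{l<m/2}\binom mlA^{m-l}B^l\leq(A+B)^m.
\label{eq:half}
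\end{align}

The information about the parity $a$ is measured by
\begin{align}
h:=1-\sum_{f,a}\sqrt{W(f,a)W(f,a+1)}
=\sum_f\Bigl(\sqrt{W(f,0)}-\sqrt{W(f,1)}\Bigr)^2.
\end{align}
Since $(1+t)^{\alpha/2}-(1-t)^{\alpha/2}\asymp t$ on $[0,1]$, Eq.~\eqref{eq:lighter} yields
\begin{align}
h\asymp\frac{\sum_fP(f)^{\alpha-2}D(f)^2}{(P_0^\alpha+P_1^\alpha)^m}
=\frac{\sum_{l<m/2}\binom ml(t_0^2)^{m-l}(w^\alpha t_1^2)^l}{(1+w^\alpha)^m}
\asymp\chi_\alpha^m.
\label{eq:h}
\end{align}
The last step uses Eq.~\eqref{eq:half}, which requires $w^\alpha t_1^2\leq t_0^2$. For $\alpha\geq2$ this follows from $D_1\leq D_0$, and for $\alpha\geq1$ it follows from $t_0^2\geq w$.

The uncertainty about $y$ is measured by
\begin{align}
\delta:=\E_W\Pr(y=1\mid f,a),\qquad
\delta':=\E_W\min_y\Pr(y\mid f,a)\leq\delta.
\end{align}
For either parity, $\Pr(f,a)\leq2P(f)$ and $\Pr(e=\bar f,a)\leq P(\bar f)$. For $a=0$, the less likely value is $y=1$, and these two probabilities are at least $P(f)/2$ and $P(\bar f)/2$. Consequently,
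\begin{align}
\delta\asymp\delta'\asymp
\frac{\sum_fP(f)^{\alpha-1}P(\bar f)}{(P_0^\alpha+P_1^\alpha)^m}
=\frac{\sum_{l<m/2}\binom mlw^{m-l}(w^{\alpha-1})^l}{(1+w^\alpha)^m}.
\label{eq:delta}
\end{align}
For $\alpha\geq2$, this is $\asymp\zeta_\alpha^m$ by Eq.~\eqref{eq:half}. For $1\leq\alpha<2$, every power of $w$ in the numerator is at most $w^{\alpha m/2}$, so the right side is at most $\zeta_\alpha^m$. The single term $l=(m-1)/2$ shows that it is at least $\sqrt w\,\zeta_\alpha^m/(m+1)$. In this range $\sqrt w\geq\zeta_\alpha/2$, so the lower bound is uniform when $\zeta_\alpha>\kappa$.

\subsection{Paths in parallel}

Let $(f_j,a_j,y_j)$ describe path $j$. The syndrome $s$ consists of all the $f_j$ together with $(a_1,\ldots,a_M)$ up to a global flip. Up to translations that depend only on $s$, the logical labels are
\begin{align}
x=a_1,\qquad z=y_1+\cdots+y_M.
\end{align}
Thus $(s,x)$ is equivalent to the list $(f_j,a_j)_{j=1}^M$. Write $q_s(x)$ for the posterior marginal of $x$. Because $2^{1-\alpha}\leq\sum_xq_s(x)^\alpha\leq1$, the product distribution satisfies
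\begin{align}
W^{\otimes M}(s,x)\asymp Q_\alpha(s)\,q_s(x)^\alpha,
\label{eq:transfer}
\end{align}
and its syndrome marginal is $\asymp Q_\alpha$.

Changing $x$ at fixed $s$ flips every $a_j$. Multiplicativity of the Hellinger overlap gives
\begin{align}
(1-h)^M=\E_{W^{\otimes M}}\,
\frac{2[q_s(0)q_s(1)]^{\alpha/2}}{q_s(0)^\alpha+q_s(1)^\alpha}.
\end{align}
The integrand is continuous and takes values in $[0,1]$. It is zero only if $x$ is determined, and one only if $x$ is uniform. By Eq.~\eqref{eq:h}, the left side tends to zero if $\chi_\alpha>\kappa$, and to one if $\chi_\alpha<\kappa$. Equation~\eqref{eq:transfer} transfers both conclusions to $Q_\alpha$ and proves (i).

Given $(s,x)$, the $y_j$ are independent. A union bound and multiplication of biases give
\begin{align}
\E_{W^{\otimes M}}\Pr(z=1\mid s,x)\leq M\delta,\qquad
\E_{W^{\otimes M}}\bigl|\E[(-1)^z\mid s,x]\bigr|=(1-2\delta')^M.
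\end{align}
By Eq.~\eqref{eq:delta}, the first quantity vanishes if $\zeta_\alpha<\kappa$, and the second vanishes if $\zeta_\alpha>\kappa$. Let $\varphi(s,x)\in[0,1]$ be the integrand in question. Since $[q_s(x)\varphi]^\alpha\leq q_s(x)^\alpha\varphi$, Eq.~\eqref{eq:transfer} and Jensen's inequality imply
\begin{align}
\E_{Q_\alpha}\sum_xq_s(x)\varphi(s,x)\longrightarrow0.
\end{align}
This proves (ii). The final bounds depend on the channel only through the margin in the assumed inequality, which gives the stated uniformity.

\section{Toric codes under amplitude damping}
\label{app:local}

Choose $\kappa$ with $\max\{2^{-1/2},1-\gamma_2\}<\kappa<\sqrt{1-\gamma_1}$. We construct a unit cell that is nearly noiseless at order one for $\gamma=\gamma_1$, and nearly dephased in the $\alpha$-norm for $\gamma=\gamma_2$. We then show that both properties pass to the toric code.

\subsection{The unit cell}

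Fix $\alpha>1$ and $\gamma=\gamma_2$, so that $Mu\to0$ in the notation of Sec.~\ref{sec:replica}. For a code with one logical qubit, let $\sigma_{xx'}$ be the noisy image of $\kb{x_{\mathrm L}}{x'_{\mathrm L}}$. We claim that both $\sS_m^*(\kappa)$ and $\sT_m(\kappa)$ satisfy
\begin{align}
\|\sigma_{01}\|_\alpha=o\bigl(\max_x\|\sigma_{xx}\|_\alpha\bigr).
\label{eq:dephased}
\end{align}

For $\sS_m^*$, let $\Pi$ project onto the strings in which no block equals $\ket1^{\otimes m}$. Every term of $\sigma_{01}$ contains $\kb01^{\otimes m}$ or its adjoint in some block, so $\Pi\sigma_{01}\Pi=0$. The block matrix $(\sigma_{xx'})$ is positive, and hence $\sigma_{01}=\sigma_{00}^{1/2}U\sigma_{11}^{1/2}$ for a contraction $U$. With $\sigma:=\sigma_{00}+\sigma_{11}=\beta_+^{\otimes M}+\beta_-^{\otimes M}$, H\"older's inequality gives
\begin{align}
\|\sigma_{01}\|_\alpha\leq\|\Pi^\perp\sigma_{01}\|_\alpha+\|\sigma_{01}\Pi^\perp\|_\alpha
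\leq2\bigl(\|\Pi^\perp\sigma\Pi^\perp\|_\alpha\|\sigma\|_\alpha\bigr)^{1/2}.
\end{align}
The leading eigenvector of $\beta_\pm$ has squared overlap $(1+c)/2$ with $\ket0^{\otimes m}$. The decomposition used for Eq.~\eqref{eq:binomial} therefore yields
\begin{align}
\frac{\|\Pi^\perp\tilde\beta_\pm^{\otimes M}\Pi^\perp\|_\alpha^\alpha}
{\|\tilde\beta_\pm^{\otimes M}\|_\alpha^\alpha}
=\E\Bigl[1-\Bigl(\frac{1+c}2\Bigr)^j\Bigr]^\alpha\leq M(1-c)\longrightarrow0.
\end{align}
Together with Eq.~\eqref{eq:truncate}, this proves the claim for $\sS_m^*$. For $\sT_m$, apply Eq.~\eqref{eq:expansion} to each $\kb{x_{\mathrm L}}{x'_{\mathrm L}}$. Apart from the common prefactor, the terms other than $r=r'=0$ have total norm at most $4^N\theta^{N^2}$, whereas each unpadded $\sigma_{xx}$ has norm at least $2^{-N}$. The claim follows.

We also need the two diagonal norms to be equal. Define the unit cell by
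\begin{align}
\ket x\mapsto\frac1{\sqrt2}\sum_{y=0,1}\ket{(x+y)_{\mathrm L}}\otimes
\ket y^{\otimes m}\ket{y+1}^{\otimes m},
\end{align}
where the first factor is encoded in $\sT_m(\kappa)$. This adds a bundle of $2m$ edges in series and applies $X$ to half of them. If $\mu_{yy'}$ denotes the noisy image of $\kb{y}{y'}$ in this bundle, the outputs of the cell are
\begin{align}
\tau_{xx'}=\frac12\sum_{y,y'}\sigma_{x+y,x'+y'}\otimes\mu_{yy'},\qquad
\|\mu_{yy}\|_\alpha=g^{m/\alpha},\qquad
\|\mu_{01}\|_\alpha=(1-\gamma)^m=o(g^{m/\alpha}).
\end{align}
Swapping the two halves of the bundle exchanges $\tau_{00}$ and $\tau_{11}$, so they have a common norm $n_\alpha$. Dephasing the bundle in the computational basis shows that $n_\alpha\geq\frac12g^{m/\alpha}\max_x\|\sigma_{xx}\|_\alpha$. Equation~\eqref{eq:dephased} and the triangle inequality now give
\begin{align}
\|\tau_{01}\|_\alpha=o(n_\alpha).
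\label{eq:cell}
\end{align}

At order one, the new bit $y$ can be estimated from the surviving excitations with error at most $\gamma^m$, and from the decays with error at most $(1-\gamma)^m$. Step~III of Sec.~\ref{sec:replica} thus applies with $y$ included among the bits $r$. The cell has $I_c^{(1)}\to\log2$ at $\gamma=\gamma_1<1-\kappa^2$.

\subsection{A cluster estimate}

Call two edges of the square lattice adjacent if they share a vertex or a face. Each edge has at most eight neighbors. Call an edge set $\Gamma$ \emph{large} if one of its connected components has at least $L$ edges. A set that is not large contains no nontrivial cycle of the lattice or its dual, and so supports no nontrivial logical Pauli operator.

\begin{lemma}
\label{lem:cluster}
Let $T_\Gamma$ be vectors in a normed space, indexed by edge sets. Let $b\geq1$ and $\epsilon>0$ be independent of $L$, with $8e\,\epsilon b^8<1$. Suppose that, for all disjoint edge sets $A$ and $B$,
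\begin{align}
\Bigl\|\sum_{\Gamma\supseteq A,\ \Gamma\cap B=\emptyset}T_\Gamma\Bigr\|
\leq\epsilon^{|A|}b^{|B|}n_0.
\end{align}
Then $\|\sum_{\Gamma\ \mathrm{large}}T_\Gamma\|=o(n_0)$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Apply inclusion--exclusion to the events that a given connected set of at least $L$ edges is a component of $\Gamma$. Any nonempty intersection of these events has the form $\Gamma\supseteq A$, $\Gamma\cap B=\emptyset$. Here $A$ is the disjoint union of the specified components and $B$ is its set of outside neighbors, so $|B|\leq8|A|$. At most $(8e)^l$ connected sets of size $l$ contain a given edge. The norm in question is therefore at most
\begin{align}
n_0\Bigl[\exp\Bigl(2L^2\sum_{l\geq L}(8e\,\epsilon b^8)^l\Bigr)-1\Bigr]=o(n_0).
\end{align}
\end{proof}

Let $\Psi$ be the encoded maximally entangled state of the outer toric code. Let $\cG$ be the channel that encodes one of its qubits in the unit cell and applies the damping.

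\subsection{Recovery at order one}

Take $\gamma=\gamma_1$. We show that the environment decouples from the reference, an approach also used for general topological codes in Ref.~\cite{KM}. Since the cell has $I(R{:}E)=\log2-I_c^{(1)}\to0$, Pinsker's inequality shows that the Choi state of its complementary channel $\cG^c$ approaches a product state. The input is a qubit, so for large $m$ we can write
\begin{align}
\cG^c=\cR+\mathcal D,\qquad \|\mathcal D\|_\diamond\leq\epsilon<1/(8e),
\end{align}
where $\cR$ discards its input and prepares a fixed state.

Let $T_\Gamma$ result from applying $\mathcal D$ to $\Psi$ on $\Gamma$ and $\cR$ elsewhere, so that $\rho_{RE}=\sum_\Gamma T_\Gamma$. The partial sum in Lemma~\ref{lem:cluster} applies $\mathcal D$ on $A$, $\cR$ on $B$, and $\cG^c$ on the remaining edges. Its hypothesis therefore holds in trace norm with $b=n_0=1$.

If $\Gamma$ is not large, it supports no nontrivial logical operator, and the marginal of $\Psi$ on $R\Gamma$ is $(I_R/4)\otimes\Psi_\Gamma$. Then $T_\Gamma$ is also of the form $I_R\otimes Y$. The lemma implies $\|\rho_{RE}-(I_R/4)\otimes\rho_E\|_1\to0$, and continuity of conditional entropy~\cite{AF} gives $I_c^{(1)}\to2\log2$. Stronger damping is a degraded form of weaker damping, so data processing gives the same limit for every $\gamma\leq\gamma_1$.

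\subsection{Loss of coherence above order one}

Take $\gamma=\gamma_2$ and fix one of the listed orders. Write $\cG=\cG_0+\cG_1$, where, for an operator $\omega$ on the input qubit and any other system,
\begin{align}
\cG_0(\omega)=\sum_x\tau_{xx}\otimes\omega_{xx},\qquad
\cG_1(\omega)=\sum_{x\neq x'}\tau_{xx'}\otimes\omega_{xx'},\qquad
\omega_{xx'}:=\langle x|\omega|x'\rangle.
\end{align}
Fix $0<\epsilon<(8e\cdot8^8)^{-1}$. By Eq.~\eqref{eq:cell}, $\|\tau_{01}\|_\alpha\leq\epsilon n_\alpha/8$ for large $m$. Every operator $\omega$ then satisfies
\begin{align}
\|\cG_0(\omega)\|_\alpha\leq2n_\alpha\|\omega\|_\alpha,\qquad
\|\cG_1(\omega)\|_\alpha\leq\tfrac14\epsilon n_\alpha\|\omega\|_\alpha.
\label{eq:upper}
\end{align}
If $\omega\geq0$, then $\|\omega\|_\alpha\leq\|\omega_{00}\|_\alpha+\|\omega_{11}\|_\alpha$, and $\cG_0(\omega)$ dominates each of its two terms. Hence $\|\cG_0(\omega)\|_\alpha\geq n_\alpha\|\omega\|_\alpha/2$, and
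\begin{align}
\|\cG(\omega)\|_\alpha\geq\tfrac14n_\alpha\|\omega\|_\alpha\qquad(\omega\geq0).
\label{eq:lower}
\end{align}

Now let $T_\Gamma$ result from applying $\cG_1$ to $\Psi$ on $\Gamma$ and $\cG_0$ elsewhere, so that $\rho_{RQ}=\sum_\Gamma T_\Gamma$. Given disjoint $A$ and $B$, let $\omega\geq0$ be the state obtained by applying $\cG$ only outside $A\cup B$. Iterating Eqs.~\eqref{eq:upper} and~\eqref{eq:lower} over $A\cup B$ gives
\begin{align}
\Bigl\|\sum_{\Gamma\supseteq A,\ \Gamma\cap B=\emptyset}T_\Gamma\Bigr\|_\alpha
\leq(\epsilon n_\alpha/4)^{|A|}(2n_\alpha)^{|B|}\|\omega\|_\alpha
\leq\epsilon^{|A|}8^{|B|}\|\rho_{RQ}\|_\alpha.
\end{align}
Lemma~\ref{lem:cluster} applies with $b=8$ and $n_0=\|\rho_{RQ}\|_\alpha$.

The operator $T_\Gamma$ involves only pairs of computational words of the toric code that differ exactly on $\Gamma$. If $\Gamma$ is not large, the two words have the same logical value, so $T_\Gamma$ is block diagonal in the computational basis of $R$. Let $\sum_x\kb xx_R\otimes\rho_x$ be the block-diagonal part of $\rho_{RQ}$. Taking this part contracts the $\alpha$-norm, so it differs from $\rho_{RQ}$ by $o(\|\rho_{RQ}\|_\alpha)$. Since the $\rho_x$ are positive and sum to $\rho_Q$,
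\begin{align}
[1-o(1)]\Tr\rho_{RQ}^\alpha\leq\sum_x\Tr\rho_x^\alpha\leq\Tr\rho_Q^\alpha.
\end{align}
Thus $\limsup_{L\to\infty}I_c^{(\alpha)}\leq0$ at $\gamma_2$, and $\gamma_c^{(\alpha)}\leq\gamma_2$. We have imposed only finitely many requirements on the cell, each satisfied for all large odd $m$. A single cell meets them all, which proves Theorem~\ref{thm:local}.

\end{document}
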